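\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\bits}{\{0,1\}}
\newcommand{\F}{\mathbb F_2}
\newcommand{\E}{\mathbb E}
\newcommand{\ball}{\mathcal V}
\newcommand{\ket}[1]{|#1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Pre-Query Retention with Quantum Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A writer summarizes an $N$-bit record before any question is chosen.
A reader later answers an arbitrary Boolean query from the summary and
$R$ reads of the unchanged record. Singh and Singh showed that, for
$1\le R\le N/2$, classical bit reads save only
$R+\log_2\log_2N+O(1)$ retained bits. We determine the saving when the
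same archive is read in superposition. For $M$ words of $w$ bits, put
$V=\sum_{j\le R}\binom Mj(2^w-1)^j$. With uniform records and any error
$10^{-6}\le\epsilon<1/2$, the optimal retained length is
\[
 \max\{0,\;N-\log_2V+2\log_2(1-2\epsilon)\}+O(1).
\]
Our upper and lower bounds are at most five bits apart for all $M$, $w$,
and $R$. The constructions retain classical bits and may use shared
randomness. The converse also allows retained qubits without prior
entanglement. With one read and no error, the optimum is exactly
$N-\lfloor\log_2V\rfloor$.

The average-error converse rests on a theorem about arbitrary unitary
oracles. If $R$ calls predict a uniformly random Boolean function of the
oracle with error $\epsilon\le1/2$, then $R$ calls identify the oracle
with probability at least $\frac12-\sqrt{\epsilon(1-\epsilon)}$. This
probability is optimal. It follows that almost every $n$-bit Boolean
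function has quantum query complexity within $\sqrt n$ of $n/2$ at error
$1/3$, sharpening the known lower bound $n/2-o(n)$.
\end{abstract}

\section{Introduction}
A summary written today may have to serve a question posed tomorrow.
If the original record stays in an archive, a few later reads can replace
part of the summary. Singh and Singh~\cite{singh} measure this exchange
when the question may be any Boolean function of the record. With
$1\le R\le N/2$ bit reads, the writer needs
$N-R-\log_2\log_2N+O(1)$ bits. An affine writer needs $N-R$.
With sufficiently wide words, nothing improves on caching all but $R$
of the words.

These bounds leave only a constant number of bits open, so a large
improvement for this workload has to come from the interface. We keep
the archive, the workload, and the read budget, and let the reader
address the archive in superposition. The classical converse counts the
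decision trees available to a reader. Quantum readers form a continuum
with unbounded workspace, and that count is unavailable.

One quantum strategy is to ignore the query and identify the record.
Its limit is known: $R$ bit reads distinguish at most about
$V=\sum_{j\le R}\binom Nj$ records~\cite{fggs}. The difficulty is that
the reader sees the whole truth table of the query before its first read
and has to produce only one bit. Classically this helps by an unbounded
factor. A single bit read distinguishes two records, yet it can answer
every query on a set of about $\log_2N$ records. That effect is the origin
of the term $\log_2\log_2N$. For quantum readers, the degree bound on
acceptance probabilities~\cite{bbcmw} leaves room for as many as
$\sum_{j\le2R}\binom Nj$ records.

We show that, at any fixed error below $1/2$, advance knowledge of the
query gains a quantum reader only a constant factor. To identify the
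record, it suffices to run the readers for all queries in superposition
and measure the result.

The paper establishes four groups of results.
\begin{itemize}
\item For arbitrary unitary oracles, predicting a random Boolean query
with error $\epsilon\le1/2$ implies identification with probability
$\frac12-\sqrt{\epsilon(1-\epsilon)}$ and the same number of calls.
This probability cannot be increased. The theorem determines the
bounded-error capacity of $R$ quantum reads up to a constant factor and
sharpens the lower bound of~\cite{absw} for almost all functions.
\item We determine the retained length to within five bits for every
archive size, word width, read budget, and error in $[10^{-6},1/2)$.
For bit reads with $R=\rho N$, fixed $0<\rho\le1/2$, and fixed error,
the retained fraction drops from $1-\rho$ to $1-h_2(\rho)$, where $h_2$
is binary entropy.
\item We find the zero-error optimum for one read at every word width.
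Raw-word caching attains it only when the archive has at most two words.
\item We show that the gain depends on the reads being quantum. With
classical bit reads and fixed error, retaining qubits improves the
bound of~\cite{singh} by at most $\log_2R+O(1)$.
\end{itemize}
The encoders combine known identification procedures with covering codes.
The main new ingredient is the converse.

\section{Related work}
\paragraph{Storage beside raw data.}
Systematic data structures add an index to unmodified input~\cite{gm}.
Our model, universal workload, and average-error convention come
from~\cite{singh}. Radhakrishnan, Sen, and Venkatesh~\cite{rsv} prove
quantum bit-probe bounds for set membership through linear independence.
Our zero-error converse uses the same idea. Dhamapurkar et
al.~\cite{dgpr} design compressed representations decoded with few
quantum probes. Tradeoffs between advice and quantum queries are known
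for particular tasks such as function inversion~\cite{nabt,cglq}.

\paragraph{Oracle identification.}
One quantum read identifies a word of the simplex code~\cite{bv}.
Van Dam~\cite{vandam} recovers an arbitrary $n$-bit string with
$n/2+O(\sqrt n)$ reads. Farhi et al.~\cite{fggs} show that $D$ candidates
can be identified with probability at most $V/D$, and Nayak~\cite{nayak}
gives the corresponding dimension bound for encodings. For oracles that
form a group, Fourier sampling succeeds with probability equal to the
fraction of reachable characters~\cite{cdhs,zhandry}. Our affine
scheme uses that procedure as its reader.

\paragraph{Random Boolean functions.}
The closest earlier lower bound is due to Ambainis, Ba\v ckurs, Smotrovs,
and de Wolf~\cite{absw}. They write acceptance probabilities as sums of
squares and bound the norm of a random Fourier matrix by
$O\bigl((nV^{1+o(1)}/2^n)^{1/2}\bigr)$. This gives $n/2-o(n)$ reads for
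almost all functions on the full cube. A retention bound must handle
every subset of the cube, because the writer chooses the subsets. Our
bound holds on every subset and has neither the factor $n$ nor the
factor $V^{o(1)}$.

\paragraph{From prediction to recovery.}
The quantum Goldreich--Levin reduction~\cite{cdnt,ac} recovers a string
from a predictor of its parities. It runs the predictor forward and
backward, which doubles the number of reads. The leftover hash lemma with
quantum side information~\cite{renner} concerns a state prepared before
the hash function is known. Our reduction lets the state depend on the
function and uses no extra reads.

\paragraph{Matrix barriers.}
Gram matrices give a semidefinite description of query
algorithms~\cite{bss03}. Tracking an inverse matrix through rank-one
updates is the barrier method of Batson, Spielman, and
Srivastava~\cite{bss12}, with randomized versions in~\cite{sv,rr}.
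Lemma~\ref{lem:diag} follows this approach. It chooses the updates so
that two entire inverse matrices are martingales simultaneously.

\subsection{Contribution beyond these tools}
Table~\ref{tab:tools} lists what each result imports and what it adds.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{.16\linewidth}p{.36\linewidth}p{.39\linewidth}}\toprule
Result & Imported tools & Conclusion proved here\\\midrule
Theorem~\ref{thm:id} & Duality for state discrimination~\cite{ykl};
barrier updates~\cite{bss12} & Optimal conversion of prediction into
identification with the same calls.\\
Corollaries~\ref{cor:cap},~\ref{cor:random} & Identification
bounds~\cite{fggs,nayak,vandam} & Cell capacity $\Theta(V)$; a window of
order $\sqrt n$ for random functions.\\
Theorem~\ref{thm:main} & Greedy linear coverings~\cite{chll}; Fourier
sampling~\cite{cdhs,zhandry}; fourth moments~\cite{berger} & Retention
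within five bits for errors in $[10^{-6},1/2)$.\\
Theorem~\ref{thm:exact} & Linear independence~\cite{rsv}; subspace
coverings~\cite{ev} & Zero-error optima for one read and for affine
writers.\\
Proposition~\ref{prop:classical} & Matrix moment-generating
functions~\cite{tropp} & A converse for retained qubits with classical
reads.\\\bottomrule
\end{tabular}
\caption{Sources of the tools used in each result.}
\label{tab:tools}
\end{table}

\section{Model and resource conventions}\label{sec:model}
The archive holds a record $x=(x_1,\ldots,x_M)$ of $M\ge1$ words, each
of width $w\ge1$. Put $N=Mw$ and $Q=2^w$. Bit retrieval is the case $w=1$.
A \emph{query} is any function $q:\bits^N\to\{\pm1\}$. Accesses to the
archive are called \emph{reads}. A quantum read applies
$\ket{i,z}\mapsto\ket{i,z\oplus x_i}$. After Hadamard transforms on the
second register, it takes the equivalent form
\begin{equation}
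 O_x\ket{i,u}=(-1)^{u\cdot x_i}\ket{i,u},\qquad u\in\F^w.\label{eq:read}
\end{equation}

The writer sees $x$ and a shared random tape, which is independent of
the record and query. It outputs a possibly mixed state of $B$ qubits.
The writer is \emph{classical} if this state is a bit string. It is
\emph{affine} if the string is a fixed affine function of $x$ over $\F$.
A \emph{cell} of a deterministic classical writer is the set of records
with a given output. Writer and reader share no entanglement.

The reader receives the retained state, the tape, and $q$. It alternates
$R$ reads with arbitrary record-independent operations on a finite
workspace, where $0\le R\le M$. By deferring measurements, we may take
these operations to be unitary and the final measurement to be
projective. Computation is free. Each retained state serves one query.

A scheme has error $\epsilon$ if, for every fixed $q$, it answers
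incorrectly with probability at most $\epsilon$. The probability is over
a uniform record, the tape, and all measurements. Let
$B^{\mathrm q}_\epsilon$ be the least possible $B$, and let
$B^{\mathrm c}_\epsilon$ be the least $B$ for classical writers. Both
quantities refer to quantum reads, and $M,w,R$ are suppressed.

Let $\ball\subseteq\F^N$ consist of the vectors with at most $R$ nonzero
words. We use the notation
\begin{equation}
 V=|\ball|=\sum_{j=0}^R\binom Mj(Q-1)^j,\qquad \Delta=N-\log_2V,
\end{equation}
and, for $0\le\epsilon\le1/2$,
\begin{equation}
 \gamma=1-2\epsilon,\qquad
 \eta(\epsilon)=\frac12-\sqrt{\epsilon(1-\epsilon)}
 =\frac{1-\sqrt{1-\gamma^2}}2 .
\end{equation}
The function $\eta$ is decreasing and satisfies
$\gamma^2/4\le\eta(\epsilon)\le\gamma^2/2$.

\section{Prediction, identification, and cell capacity}\label{sec:id}
Our first theorem does not use the form of the read operation. Let $X$ be
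a finite set with a probability distribution $\mu$. Associate with each
$x\in X$ a unitary $O_x$ and a unit vector $\phi_x$, on fixed
finite-dimensional spaces. An \emph{$R$-call algorithm} receives one copy
of $\phi_x$ and applies $O_x$ a total of $R$ times. Its other operations
do not depend on $x$.

\begin{theorem}[Prediction implies identification]\label{thm:id}
Let $0\le\epsilon\le1/2$. For each $q:X\to\{\pm1\}$, let $\mathcal A_q$
be an $R$-call algorithm that outputs a sign. Suppose that, for
independent $x\sim\mu$ and uniform $q$, the output differs from $q(x)$
with probability at most $\epsilon$. Then some $R$-call algorithm outputs
$x\sim\mu$ with probability at least $\eta(\epsilon)$.

For each $\epsilon$, the statement fails if $\eta(\epsilon)$ is replaced
by any larger number, even when $R=1$.
\end{theorem}

The identifying algorithm uses neither $O_x^{-1}$ nor a controlled
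version of $O_x$. The statement has no classical analogue, as the
one-read cells of~\cite{singh} show. It also fails if random queries are
replaced by random parities. One quantum read gives the parity of two
bits, so $\lfloor n/3\rfloor$ reads predict a random parity of $n$ bits
with error $o(1)$. The same budget identifies a uniform string only with
exponentially small probability~\cite{fggs}.

The proof converts a dual certificate against identification into a
certificate against prediction. The next lemma performs the conversion.
Write $D_q=\diag(q(x))$, and write $Z\succ0$ when $Z$ is Hermitian and
positive definite.

\begin{lemma}[Diagonal correction]\label{lem:diag}
Let $Y\succ0$ be indexed by $X$, with $(Y^{-1})_{xx}\le1$ for all $x$.
Let $0<\lambda<1$ and $a=(1-\lambda^2)/\lambda$. There are real diagonal
matrices $\Lambda_q$ such that
\begin{equation}
 aY+\Lambda_q-D_q\succ0\quad\text{and}\quad aY+\Lambda_q+D_q\succ0
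\end{equation}
for every $q:X\to\{\pm1\}$, and such that
$\E_q(\Lambda_q)_{xx}\le\lambda$ for every $x$ when $q$ is uniform.
\end{lemma}

The correction is cheap because the diagonal of a reader's Gram matrix
is fixed by normalization, however the reader depends on $q$. No
dimension appears in the lemma. Appendix~\ref{app:diag} proves the lemma,
and Appendix~\ref{app:id} proves the theorem.

We now return to the reads of Equation~\eqref{eq:read}.

\begin{corollary}[Cell capacity]\label{cor:cap}
Let $S\subseteq\bits^N$ be nonempty, and give the reader a unit vector
$\phi_x\in\mathbb C^K$ on record $x\in S$. Suppose that $R$ quantum reads
achieve error at most $\epsilon\le1/2$, averaged over uniform $x\in S$
and uniform $q$. Then
\begin{equation}
 \eta(\epsilon)\,|S|\le KV.\label{eq:cap}
\end{equation}
In particular, consider sets on which $R$ reads alone answer every query
with error at most $1/3$ at every record. The largest such set has between
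$V/3$ and $35V$ records.
\end{corollary}

Let $\mathsf Q_\epsilon(f)$ denote the quantum query complexity of $f$
with worst-case error $\epsilon$.

\begin{corollary}[Almost all Boolean functions]\label{cor:random}
For each fixed $0<\epsilon<1/2$ there is a constant $C$ such that, as
$n\to\infty$, all but a $2^{-\Omega(2^n)}$ fraction of the Boolean
functions $f$ on $\bits^n$ satisfy
\begin{equation}
 n/2-C\sqrt n\le\mathsf Q_\epsilon(f)\le n/2+C\sqrt n .
\end{equation}
For $\epsilon=1/3$ one may take $C=1$.
\end{corollary}

The upper bound is van Dam's~\cite{vandam}. The lower bound replaces the
$o(n)$ term of~\cite{absw} by one of the same order as van Dam's.
Both corollaries are proved in Appendix~\ref{app:cap}.

\section{Average-error retention with bit and word reads}\label{sec:main}
\begin{theorem}[Uniform retention bounds]\label{thm:main}
Let $M,w\ge1$, $0\le R\le M$, and $0<\epsilon<1/2$. Define
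\begin{equation}
 \kappa(\epsilon)=\min\left\{\ln\frac1\epsilon,\;
                   2\ln\frac{1+2\gamma^2}{1-\gamma^2}\right\}.
\end{equation}
Then
\begin{equation}
 \max\{0,\lceil\Delta+\log_2\eta(\epsilon)\rceil\}
 \le B^{\mathrm q}_\epsilon\le B^{\mathrm c}_\epsilon
 \le\max\{1,\lceil\Delta+\log_2\kappa(\epsilon)\rceil\}.\label{eq:main}
\end{equation}
If $\epsilon\ge10^{-6}$, the outer expressions differ by at most five.
For every $0<\epsilon<1/2$, an affine writer with
$\max\{0,\lceil\Delta+\log_2\ln(1/\epsilon)\rceil\}$ bits achieves error
at most $\epsilon$ on each record and query.
\end{theorem}

For bit retrieval with fixed $R\ge1$ and fixed error, the saving is
$R\log_2N+O(1)$ bits, compared with $\log_2\log_2N+O(1)$ classically.
At $R=\lfloor N/2\rfloor$ and error $1/3$, two retained bits suffice,
whereas classical reads require $N/2-\log_2\log_2N-O(1)$. At any fixed
positive error, affine writers come within a constant number of bits of
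all writers. Thus the unbounded nonlinear advantage found
in~\cite{singh} disappears.

The lower bound applies Corollary~\ref{cor:cap} to the whole cube. The two
encoders below give the upper bound. Both make their reads in parallel,
and those reads do not depend on the query. Appendix~\ref{app:main}
contains the calculations.

\subsection{An affine encoder}\label{sec:affine}
Fix a subspace $H\subseteq\F^N$, and let $c=|H+\ball|/2^N$. The writer
retains the inner products of $x$ with a basis of $H$. The reader then
knows a cell $x^0+L$, where $L=H^\perp$ and $x^0$ is a public
representative. Put $m=|L|$, which is also the number of cosets of $H$.

Choose $T\subseteq\ball$ with one vector from each coset of $H$ that meets
$\ball$. Then $|T|=cm$. The reader prepares the uniform superposition
over $t\in T$. It writes the addresses and values of the nonzero words of
$t$ into $R$ registers, padding with the value zero. It applies one read
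to each register, erases the registers, and applies the known phase
$(-1)^{t\cdot x^0}$. For $z=x+x^0\in L$, the resulting state is
\begin{equation}
 v_z=|T|^{-1/2}\sum_{t\in T}(-1)^{t\cdot z}\ket t .
\end{equation}
Distinct members of $T$ define distinct characters of $L$, so
\begin{equation}
 \sum_{z\in L}c\,v_zv_z^*=I.\label{eq:frame}
\end{equation}
The summands form a measurement. It recovers $z$, and therefore $q(x)$,
with probability $c$ on every record. For each integer $b\ge0$, a greedy
choice gives a subspace with
\begin{equation}
 \dim H\le b,\qquad 1-c\le\exp(-2^{b-\Delta}).\label{eq:cover}
\end{equation}

\subsection{A masked encoder}\label{sec:mask}
When $c$ is small, a different measurement gives correlation of order
$\sqrt c$ with the query. Let the shared tape specify a uniform function
$s:\bits^N\to\{\pm1\}$. The writer appends the single sign $s(x)$ to the
affine payload. For any fixed query, the signs
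$r(z)=q(x^0+z)s(x^0+z)$ are independent and uniform. The reader forms
\begin{equation}
 A=\sum_{z\in L}r(z)\,v_zv_z^*
\end{equation}
and measures the observable $\operatorname{sign}(A)$ on its state, with
$\operatorname{sign}(0)=1$. It multiplies the outcome by the retained
sign. The expected product of this answer with $q(x)$ is
\begin{equation}
 \frac1m\,\E\tr|A|\ \ge\ \sqrt{\frac c{3-2c}} .\label{eq:mask}
\end{equation}

\section{Exact retention}\label{sec:exact}
Setting $\epsilon=0$ requires correctness on every record and query.

\begin{theorem}[Zero-error bounds and optima]\label{thm:exact}
Let $M,w\ge1$ and $0\le R\le M$.
\begin{enumerate}
\item The retained lengths satisfy
$\lceil\Delta\rceil\le B^{\mathrm q}_0\le B^{\mathrm c}_0
 \le\lceil\Delta+\log_2(1+\ln V)\rceil$.
\item The optimum over affine writers is the least dimension of a
subspace $H$ with $H+\ball=\F^N$.
\item For $R=1$, an affine writer attains
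\begin{equation}
 B^{\mathrm q}_0=B^{\mathrm c}_0
 =N-\bigl\lfloor\log_2\bigl(1+M(2^w-1)\bigr)\bigr\rfloor.\label{eq:one}
\end{equation}
\end{enumerate}
\end{theorem}

Part two identifies exact affine writers with binary linear codes of
covering radius at most $R$, where distance counts words. For $w=1$,
Equation~\eqref{eq:one} equals the classical optimum for pairwise XOR
in~\cite{singh}. The simplex encoder given there supports every query
once its single read is quantum.

With one read, a raw-word cache retains $N-w$ bits. This matches
Equation~\eqref{eq:one} exactly when $1+M(Q-1)<2Q$, that is, when $M\le2$.
By comparison, with classical byte reads the cache is optimal for all
$M\le2^{255}$~\cite{singh}. The proof is in Appendix~\ref{app:exact}.

\section{Retained qubits with classical reads}\label{sec:classical}
The converse in Theorem~\ref{thm:main} allows both the retained state and
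the reads to be quantum. To separate these resources, keep the retained
qubits and make the reads classical. The reader may obtain each address
from a measurement that depends on the query and on earlier responses.

\begin{proposition}[Converse for classical reads]\label{prop:classical}
Any such scheme with $B$ retained qubits, at most $R$ word reads, and
error $0\le\epsilon<1/2$ satisfies
\begin{equation}
 B\ge N-wR-\log_2\bigl(1+R(w+\log_2M)\bigr)+2\log_2\gamma-1 .
\end{equation}
\end{proposition}

For $w=1$, $N\ge2$, and $R\ge1$, the right side is
$N-R-\log_2\log_2N-\log_2R-O_\epsilon(1)$. With a fixed read budget and
fixed error, retained qubits therefore save only a constant number of
bits over the classical scheme. Appendix~\ref{app:classical} gives the
proof.

\section{Limitations}
The improved encoders need coherent access to a noiseless archive. They
do not contradict any classical bound of~\cite{singh}. Our measurements
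and shared tapes are not claimed to be efficient, and we report no
implementation. Prior entanglement between writer and reader is outside
the model.

The five-bit gap is proved for $\epsilon\ge10^{-6}$. As $\epsilon\to0$,
the gap in Equation~\eqref{eq:main} grows as $\log_2\ln(1/\epsilon)$.
At zero error with several reads, about $\log_2(1+\ln V)$ bits remain
undetermined. The constant in Theorem~\ref{thm:id} is optimal over all
unitary oracles, and we do not claim that it is optimal for word reads.
We do not know whether the term $\log_2R$ in
Section~\ref{sec:classical} is necessary.

\section{Conclusion}
A classical reader can answer every Boolean query on a cell far larger
than any set it can identify. At fixed error, a quantum reader cannot,
because its predictions yield identification with the same reads.
Universal retention with quantum retrieval is consequently governed by
the volume of a Hamming ball. At each fixed error in $(0,1/2)$, an affine
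classical writer saves $\log_2V-O(1)$ bits, and no writer in the model
saves more than $\log_2V+O(1)$.

\begin{thebibliography}{99}\small
\bibitem{ac} M.~Adcock and R.~Cleve. A quantum Goldreich--Levin theorem
with cryptographic applications. \emph{STACS}, 2002.
\bibitem{absw} A.~Ambainis, A.~Ba\v ckurs, J.~Smotrovs, and R.~de Wolf.
Optimal quantum query bounds for almost all Boolean functions.
\emph{STACS}, 2013. arXiv:1208.1122.
\bibitem{bss03} H.~Barnum, M.~Saks, and M.~Szegedy. Quantum query
complexity and semi-definite programming. \emph{CCC}, 2003.
\bibitem{bss12} J.~Batson, D.~Spielman, and N.~Srivastava.
Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} 41(6), 2012.
\bibitem{bbcmw} R.~Beals, H.~Buhrman, R.~Cleve, M.~Mosca, and R.~de Wolf.
Quantum lower bounds by polynomials. \emph{J. ACM} 48(4), 2001.
\bibitem{berger} B.~Berger. The fourth moment method.
\emph{SIAM J. Comput.} 26(4), 1997.
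\bibitem{bv} E.~Bernstein and U.~Vazirani. Quantum complexity theory.
\emph{SIAM J. Comput.} 26(5), 1997.
\bibitem{cdhs} A.~Childs, W.~van Dam, S.-H.~Hung, and I.~Shparlinski.
Optimal quantum algorithm for polynomial interpolation.
\emph{ICALP}, 2016.
\bibitem{cglq} K.-M.~Chung, S.~Guo, Q.~Liu, and L.~Qian. Tight quantum
time-space tradeoffs for function inversion. \emph{FOCS}, 2020.
\bibitem{cdnt} R.~Cleve, W.~van Dam, M.~Nielsen, and A.~Tapp. Quantum
entanglement and the communication complexity of the inner product
function. \emph{QCQC}, 1998.
\bibitem{chll} G.~Cohen, I.~Honkala, S.~Litsyn, and A.~Lobstein.
\emph{Covering Codes}. North-Holland, 1997.
\bibitem{vandam} W.~van Dam. Quantum oracle interrogation: Getting all
information for almost half the price. \emph{FOCS}, 1998.
\bibitem{dgpr} S.~Dhamapurkar, M.~Garg, M.~Paraashar, and
J.~Radhakrishnan. Optimal compression with quantum retrieval.
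arXiv:2610.06702, 2026.
\bibitem{ev} T.~Etzion and A.~Vardy. $q$-Analogs for Steiner systems and
covering designs. arXiv:0912.1503, 2009.
\bibitem{fggs} E.~Farhi, J.~Goldstone, S.~Gutmann, and M.~Sipser. How many
functions can be distinguished with $k$ quantum queries?
arXiv:quant-ph/9901012, 1999.
\bibitem{gm} A.~G\'al and P.~B.~Miltersen. The cell probe complexity of
succinct data structures. BRICS Report RS-03-44, 2003.
\bibitem{mcd} C.~McDiarmid. On the method of bounded differences.
\emph{Surveys in Combinatorics}, 1989.
\bibitem{nayak} A.~Nayak. Optimal lower bounds for quantum automata and
random access codes. \emph{FOCS}, 1999.
\bibitem{nabt} A.~Nayebi, S.~Aaronson, A.~Belovs, and L.~Trevisan. Quantum
lower bound for inverting a permutation with advice.
\emph{Quantum Inf. Comput.} 15, 2015.
\bibitem{rsv} J.~Radhakrishnan, P.~Sen, and S.~Venkatesh. The quantum
complexity of set membership. \emph{Algorithmica} 34, 2002.
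\bibitem{rr} V.~Reis and T.~Rothvoss. Linear size sparsifier and the
geometry of the operator norm ball. \emph{SODA}, 2020.
\bibitem{renner} R.~Renner. \emph{Security of Quantum Key Distribution}.
PhD thesis, ETH Zurich, 2005.
\bibitem{singh} Pranav Singh and Prashant Singh. Pre-query retention with
bounded bit and word retrieval. arXiv:2610.25098, 2026.
\bibitem{sv} N.~Srivastava and R.~Vershynin. Covariance estimation for
distributions with $2+\varepsilon$ moments.
\emph{Ann. Probab.} 41(5), 2013.
\bibitem{tropp} J.~Tropp. User-friendly tail bounds for sums of random
matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem{ykl} H.~Yuen, R.~Kennedy, and M.~Lax. Optimum testing of multiple
hypotheses in quantum detection theory.
\emph{IEEE Trans. Inf. Theory} 21(2), 1975.
\bibitem{zhandry} M.~Zhandry. Quantum oracle classification: The case of
group structure. arXiv:1510.08352, 2015.
\end{thebibliography}

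\appendix
\section{Proof of the diagonal correction}\label{app:diag}
Define $g(t)=t/(1-t^2)=\sum_{j\ge0}t^{2j+1}$ for $|t|<1$. This function
is strictly increasing, it is convex on $[0,1)$, and $g(\lambda)=1/a$.

\paragraph{The scalar step.}
We claim that for all $\ell_+,\ell_->0$ there are
$\alpha,\beta\in(-1,1)$ with
\begin{equation}
 \frac1{1-\alpha}-\frac1{1+\beta}=2\ell_+,\qquad
 \frac1{1-\beta}-\frac1{1+\alpha}=2\ell_-,\label{eq:scalar}
\end{equation}
and that their mean $s=(\alpha+\beta)/2$ satisfies
\begin{equation}
 0<s<1,\qquad g(s)\le\frac{\ell_++\ell_-}2 .\label{eq:mean}
\end{equation}
For $\ell>0$ and $t\in[-1,1]$, set
\[
 F_\ell(t)=1-\frac{1+t}{1+2\ell(1+t)} .
\]
This map is continuous and takes values in $(-1,1]$. It equals one only
at $t=-1$. By the intermediate value theorem,
$F_{\ell_+}\circ F_{\ell_-}$ has a fixed point $\alpha$. Put
$\beta=F_{\ell_-}(\alpha)$, so that $\alpha=F_{\ell_+}(\beta)$. Both
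numbers exceed $-1$, and hence both are less than one. Rearranging the
two identities gives Equation~\eqref{eq:scalar}.

The first equation implies $1-\alpha<1+\beta$, so $s>0$. Adding the
equations gives $g(\alpha)+g(\beta)=\ell_++\ell_-$. Write $\alpha=s+d$
and $\beta=s-d$. Odd powers of $d$ cancel in $(s+d)^k+(s-d)^k$, and the
remaining terms are nonnegative. This sum is therefore at least $2s^k$.
Summing over odd $k$ gives $g(\alpha)+g(\beta)\ge2g(s)$, which proves
Equation~\eqref{eq:mean}.

\paragraph{The matrix process.}
Number the elements of $X$ as $1,\ldots,|X|$, and reveal the signs $q(x)$
in this order. Start from $Z_0^+=Z_0^-=aY$. Suppose that $Z^\pm_{x-1}$
are positive definite and depend only on the earlier signs. Apply the
scalar step to
\[
 \ell_\pm=\bigl((Z^\pm_{x-1})^{-1}\bigr)_{xx}>0,
\]
choosing $\alpha$ and $\beta$ before $q(x)$ is revealed. Set
$(\Lambda_q)_{xx}=\alpha$ if $q(x)=1$, and $(\Lambda_q)_{xx}=\beta$
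otherwise. With $e_x$ the standard basis vector, define
\begin{equation}
 Z^\pm_x=Z^\pm_{x-1}+\bigl((\Lambda_q)_{xx}\mp q(x)\bigr)e_xe_x^* .
\end{equation}

Consider either matrix, and abbreviate $Z=Z^\pm_{x-1}$ and
$\ell=\ell_\pm$. The coefficient $\delta$ of $e_xe_x^*$ takes two values
$-u$ and $v$ with equal conditional probability. For $Z^+$ we have
$(u,v)=(1-\alpha,1+\beta)$, and for $Z^-$ we have
$(u,v)=(1-\beta,1+\alpha)$. In both cases $u,v>0$ and $1/u-1/v=2\ell$.
Thus $u\ell<1/2$, and $1+\delta\ell>0$ for both values of $\delta$.
Since $\|Z^{-1/2}e_x\|^2=\ell$, the updated matrix is positive definite.

The Sherman--Morrison formula gives
\begin{equation}
 (Z+\delta e_xe_x^*)^{-1}
 =Z^{-1}-\frac{Z^{-1}e_xe_x^*Z^{-1}}{\ell+1/\delta}.
\end{equation}
The two possible denominators are opposite, because
$\ell-1/u=-(\ell+1/v)$. The conditional expectation of the new inverse
is therefore $Z^{-1}$. By induction,
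\[
 \E\bigl[(Z_x^\pm)^{-1}\bigr]=Y^{-1}/a\qquad(0\le x\le|X|).
\]
In particular, $\E\ell_\pm\le1/a$ at every step.

At step $x$, the conditional mean of $(\Lambda_q)_{xx}$ is $s$. Jensen's
inequality and Equation~\eqref{eq:mean} yield
\[
 g(\E s)\le\E g(s)\le1/a=g(\lambda).
\]
Hence $\E(\Lambda_q)_{xx}=\E s\le\lambda$. The final matrices are
$aY+\Lambda_q\mp D_q$, and they are positive definite for every $q$.
This proves Lemma~\ref{lem:diag}.\qed

\section{Proof of the identification theorem}\label{app:id}
\paragraph{The identifying algorithm.}
Put all the algorithms $\mathcal A_q$ on a common workspace, with the
same input register and oracle register. Let $\psi_{q,x}$ be the unit
vector just before the final measurement. Prepare an additional register
in the uniform superposition over $q$, and control every intermediate
unitary on that register. The oracle calls are common to all branches.
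With one copy of $\phi_x$ and $R$ calls, this produces
\[
 \Psi_x=2^{-|X|/2}\sum_q\ket q\otimes\psi_{q,x}.
\]
Let $p>0$ be the best probability of identifying $x\sim\mu$ by measuring
$\Psi_x$. We show that $p\ge\eta(\epsilon)$. Since $\eta\le1/2$, we may
assume $p<1/2$.

Let $\psi^+_{q,x}$ and $\psi^-_{q,x}$ be the projections of $\psi_{q,x}$
onto the two output subspaces of $\mathcal A_q$. Define positive
semidefinite matrices
\[
 G_q^\pm(x,y)=\sqrt{\mu(x)\mu(y)}\,
 \langle\psi^\pm_{q,x},\psi^\pm_{q,y}\rangle,
 \qquad G_q=G_q^++G_q^- .
\]
For every $q$, we have $G_q(x,x)=\mu(x)$. The error assumption says that
\begin{equation}
 \gamma\le\E_q\tr\bigl(D_q(G_q^+-G_q^-)\bigr).\label{eq:bias}
\end{equation}
Let $P$ be the matrix with columns $P_x=\sqrt{\mu(x)}\,\Psi_x$.
Orthogonality of the output subspaces gives $P^*P=\E_qG_q$.

\paragraph{The dual certificate.}
The duality theorem for minimum-error state discrimination~\cite{ykl}
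states that
\[
 p=\min\{\tr\sigma:\ \sigma\succeq P_xP_x^*\text{ for all }x\}.
\]
Fix $p'>p$. Adding a small multiple of the identity to a minimizer gives
a matrix $\sigma$ with $\tr\sigma\le p'$ and $\sigma\succ P_xP_x^*$ for
all $x$. Then $P_x^*\sigma^{-1}P_x<1$. Put $J=\sigma^{-1/2}P$, so that
every diagonal entry of $J^*J$ is less than one. For sufficiently small
$\tau>0$, the matrix
\[
 Y=(J^*J+\tau I)^{-1}
\]
satisfies the hypothesis of Lemma~\ref{lem:diag}. The singular value
decomposition of $J$ shows that $JYJ^*\preceq I$. Consequently
\begin{equation}
 \E_q\tr(YG_q)=\tr(PYP^*)=\tr(\sigma JYJ^*)\le p'.\label{eq:dual}
\end{equation}

\paragraph{Combining the inequalities.}
Apply Lemma~\ref{lem:diag} with $\lambda=\sqrt{p/(1-p)}$, which lies in
$(0,1)$. Pair its two positive definite matrices with $G_q^+$ and
$G_q^-$, respectively. For every $q$, this gives
\[
 \tr\bigl(D_q(G_q^+-G_q^-)\bigr)\le\tr\bigl((aY+\Lambda_q)G_q\bigr)
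 =a\tr(YG_q)+\sum_x\mu(x)(\Lambda_q)_{xx}.
\]
Averaging and using Equations~\eqref{eq:bias} and~\eqref{eq:dual} yields
$\gamma\le ap'+\lambda$. Letting $p'$ decrease to $p$, we obtain
\begin{equation}
 \gamma\le\frac p\lambda+(1-p)\lambda=2\sqrt{p(1-p)} .
\end{equation}
For $p<1/2$, this is equivalent to
$p\ge(1-\sqrt{1-\gamma^2})/2=\eta(\epsilon)$.

\paragraph{Optimality.}
Let $\mu$ be uniform, and let $\phi_x$ be independent of $x$. Choose
$\theta\in[0,\pi/4]$ with $\sin2\theta=\gamma$, so that
$\sin^2\theta=\eta(\epsilon)$. On the space with one basis vector for
each $f:X\to\{\pm1\}$, define
\[
 O_x\ket f=e^{\mathrm i\theta f(x)}\ket f .
\]
Given $q$, put $u=(\ket q+\ket{-q})/\sqrt2$ and
$v=(\ket q-\ket{-q})/\sqrt2$. Then
$O_xu=\cos\theta\,u+\mathrm i\,q(x)\sin\theta\,v$. Measuring in the basis
$(u\pm\mathrm iv)/\sqrt2$ returns $q(x)$ with probability
$(1+\sin2\theta)/2=1-\epsilon$.

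The oracle equals $\cos\theta\,I$ plus $\sin\theta$ times a unitary.
The final state of any one-call algorithm is therefore
$\cos\theta\,\xi+\sin\theta\,\xi_x$, where $\xi$ and $\xi_x$ are unit
vectors and $\xi$ does not depend on $x$. For output projections $\Pi_x$,
the triangle inequality gives
\[
 \Bigl(\frac1{|X|}\sum_x
 \|\Pi_x(\cos\theta\,\xi+\sin\theta\,\xi_x)\|^2\Bigr)^{1/2}
 \le|X|^{-1/2}+\sin\theta .
\]
As $|X|\to\infty$, the identification probability is at most
$\eta(\epsilon)+o(1)$. This completes the proof of
Theorem~\ref{thm:id}.\qed

\section{Proofs of the capacity corollaries}\label{app:cap}
Each read multiplies a basis amplitude by a character of one word. A
product of $R$ such characters has the form $(-1)^{t\cdot x}$ with
$t\in\ball$. Hence the final state of an $R$-read algorithm is
\begin{equation}
 \sum_{t\in\ball}(-1)^{t\cdot x}U_t\phi_x,\label{eq:span}
\end{equation}
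where the linear maps $U_t$ do not depend on $x$. All these states lie in
one subspace of dimension at most $KV$. Let $\Pi$ project onto that
subspace, and let $\Pi_x$ be the projection for output $x$. The
probability of identifying a uniform $x\in S$ is at most
\[
 \frac1{|S|}\sum_{x\in S}\tr(\Pi_x\Pi)\le\frac{KV}{|S|}.
\]
Theorem~\ref{thm:id} now gives Equation~\eqref{eq:cap}.

Taking $K=1$ and using $\eta(1/3)=1/2-\sqrt2/3>1/35$ gives the bound
$35V$. For the other direction, use Section~\ref{sec:affine} with
$b=\lceil\Delta+\log_2\ln3\rceil$. Equation~\eqref{eq:cover}, which is
proved independently in Appendix~\ref{app:main}, gives $c\ge2/3$. Each
cell has at least $2^{N-b}>V/(2\ln3)>V/3$ records. This proves
Corollary~\ref{cor:cap}.

For Corollary~\ref{cor:random}, take $w=1$ and $N=n$, and let $\Phi$ be the
standard normal distribution function. Choose $C>0$ with
$\Phi(-2C)<\min\{\epsilon,\eta(\epsilon)\}$. By continuity, there is
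$\epsilon'\in(\epsilon,1/2)$ with $\Phi(-2C)<\eta(\epsilon')$. For
$R=\lfloor n/2-C\sqrt n\rfloor$, the central limit theorem gives
$V/2^n\to\Phi(-2C)$.

Let $e(f)$ be the infimum, over $R$-read algorithms, of the error for $f$
on a uniform input. For large $n$ we have $\E_fe(f)\ge\epsilon'$.
Otherwise, nearly optimal algorithms would violate
Equation~\eqref{eq:cap} with $S=\bits^n$ and $K=1$. Changing one value of
$f$ changes $e(f)$ by at most $2^{-n}$. The bounded differences
inequality~\cite{mcd} therefore gives
\[
 \Pr_f\{e(f)\le\epsilon\}
 \le\exp\bigl(-2(\epsilon'-\epsilon)^2\,2^n\bigr).
\]
Outside this event, $\mathsf Q_\epsilon(f)\ge R+1>n/2-C\sqrt n$.

For $R=\lfloor n/2+C\sqrt n\rfloor$, the reader of
Section~\ref{sec:affine} with $H=\{0\}$ is van Dam's algorithm. Its error
on each input is at most $1-V/2^n$, which tends to $\Phi(-2C)<\epsilon$.
Finally, $\Phi(-2)<0.023<\eta(1/3)$, so $C=1$ is admissible when
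$\epsilon=1/3$.\qed

\section{Proof of the average-error bounds}\label{app:main}
\paragraph{Converse.}
For each tape and record, write the retained state as a mixture of pure
states. Draw the tape, and then draw one pure state $\phi_x$ from this
mixture independently for every record. The error, averaged over these
draws and over uniform $x$ and $q$, is at most $\epsilon$. Fix a tape and
states for which the remaining average over $x$ and $q$ is at most
$\epsilon$. Corollary~\ref{cor:cap}, with $S=\bits^N$ and $K=2^B$, gives
$2^BV\ge\eta(\epsilon)2^N$. Since $B$ is a nonnegative integer, the lower
bound in Equation~\eqref{eq:main} follows.

\paragraph{Choice of the subspace.}
Given $H$, let $U$ be the complement of $H+\ball$, and let $u$ be its
density in $\F^N$. Adjoining a vector $h$ to $H$ replaces $U$ by
$U\cap(U+h)$. For uniform $h$, this set has expected density $u^2$, so
some $h$ gives density at most $u^2$. Starting from $H=\{0\}$ and
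repeating $b$ times leaves density at most
\[
 (1-V/2^N)^{2^b}\le\exp(-2^{b-\Delta}).
\]
This proves Equation~\eqref{eq:cover}. With
$b=\max\{0,\lceil\Delta+\log_2\ln(1/\epsilon)\rceil\}$, we obtain
$1-c\le\epsilon$, which proves the statement about affine writers.

\paragraph{The masked encoder.}
Condition on a cell. On record $x^0+z$, the expected product of the answer
and the query value is $r(z)\,v_z^*\operatorname{sign}(A)v_z$. Its average
over $z$ is $\tr|A|/m$.

Put $k_{yz}=|\langle v_y,v_z\rangle|^2\le1$. Equation~\eqref{eq:frame}
gives $\sum_{y,z}k_{yz}=m/c$. Independence of the signs gives
$\E\tr A^2=m$. In the fourth moment, the two noncrossing pairings of the
indices each contribute $k_{yz}$, and the crossing pairing contributes
$k_{yz}^2$. The $m$ terms with four equal indices are thereby counted
three times. Thus
\[
 \E\tr A^4=2\sum_{y,z}k_{yz}+\sum_{y,z}k_{yz}^2-2m
 \le m\,\frac{3-2c}c .
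\]
H\"older's inequality, applied to the eigenvalues and the random signs,
gives
\[
 \E\tr A^2\le(\E\tr|A|)^{2/3}(\E\tr A^4)^{1/3}.
\]
Substituting the two moments proves Equation~\eqref{eq:mask}.

The error is at most $\epsilon$ once $c/(3-2c)\ge\gamma^2$, or
equivalently $1-c\le(1-\gamma^2)/(1+2\gamma^2)$. By
Equation~\eqref{eq:cover}, it suffices to take
\[
 b=\max\left\{0,\left\lceil\Delta+
 \log_2\ln\frac{1+2\gamma^2}{1-\gamma^2}\right\rceil\right\}.
\]
The masked writer retains $b+1$ bits. Choosing the shorter of the two
encoders proves the upper bound in Equation~\eqref{eq:main}.

\paragraph{The gap.}
The outer expressions in Equation~\eqref{eq:main} differ by at most
$\max\{1,\lceil\log_2(\kappa/\eta)\rceil\}$. It is therefore enough to
check that $\kappa\le32\eta$. If $\epsilon\ge1/4$, then $\gamma\le1/2$,
and the inequality $\ln(1+y)\le y$ gives
\[
 \kappa\le\frac{6\gamma^2}{1-\gamma^2}\le8\gamma^2\le32\eta .
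\]
For the remaining errors, use $\kappa\le\ln(1/\epsilon)$ and the
monotonicity of $\eta$:
\[
\begin{array}{c|cccc}
 \epsilon&[1/8,1/4]&[10^{-2},1/8]&[10^{-4},10^{-2}]&[10^{-6},10^{-4}]\\\hline
 \kappa\text{ at most}&2.08&4.61&9.22&13.82\\
 \eta\text{ at least}&0.066&0.169&0.4&0.49
\end{array}
\]
Every column has ratio below $32$. This completes the proof of
Theorem~\ref{thm:main}.\qed

\section{Proof of the zero-error bounds}\label{app:exact}
Fix a tape and pure retained states as in Appendix~\ref{app:main}. The
average error is zero, so every query is answered correctly on every
record. Define
\[
 \chi_x=\bigl((-1)^{t\cdot x}\bigr)_{t\in\ball}\in\mathbb C^V .
\]
By Equation~\eqref{eq:span}, each reader's final state is a linear
function of $\chi_x\otimes\phi_x$. Consider the query that is positive
only at $y$. Projecting its reader's final state onto the positive output
gives a linear map that vanishes on $\chi_x\otimes\phi_x$ exactly when
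$x\ne y$. These $2^N$ vectors are therefore linearly independent. Hence
$2^N\le V2^B$, and $B\ge\lceil\Delta\rceil$.

For the upper bound, set $b=\lceil\Delta+\log_2(1+\ln V)\rceil$. Since
$1\le1+\ln V\le V$, we have $\Delta\le b\le N$. Take $H$ from
Equation~\eqref{eq:cover} and enlarge it to dimension exactly $b$. The
complement of $H+\ball$ has density at most
$e^{-1-\ln V}<1/V\le2^{b-N}$. It is a union of cosets of $H$, each of
density $2^{b-N}$, so it is empty. Thus $c=1$, and the affine scheme is
exact. This proves part one.

Now consider an exact affine writer, and let $H$ be the row space of its
linear part. On a cell $x^0+H^\perp$, the retained state is constant, so
the vectors $\chi_x$ for that cell must be linearly independent. If $t$
and $t'$ lie in the same coset of $H$, their characters agree on the cell
up to a fixed sign. The rank of these vectors is thus at most the number
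of cosets that meet $\ball$. The cell has as many records as $H$ has
cosets, so every coset must meet $\ball$. Conversely, that condition
gives $c=1$ in Section~\ref{sec:affine}. This proves part two.

For $R=1$, put $r=\lfloor\log_2V\rfloor$, where $V=1+M(Q-1)$. Then
$r\ge w$ and $M\ge\lceil(2^r-1)/(2^w-1)\rceil$. Etzion and
Vardy~\cite[Corollary~4]{ev} prove that, for $1\le w\le r$, the space
$\F^r$ is a union of $\lceil(2^r-1)/(2^w-1)\rceil$ subspaces of dimension
$w$. We can therefore choose linear maps
$\pi_1,\ldots,\pi_M:\F^w\to\F^r$ whose images cover $\F^r$. The map
$\pi(t)=\sum_i\pi_i(t_i)$ sends $\ball$ onto $\F^r$. Its kernel $H$ has
dimension $N-r=\lceil\Delta\rceil$ and satisfies $H+\ball=\F^N$. This
proves part three of Theorem~\ref{thm:exact}.\qed

\section{Proof of the converse for classical reads}\label{app:classical}
Fix a tape for which the error over uniform $x$ and $q$ is at most
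$\epsilon$. Let $\rho_x$ be the retained density matrix, of dimension
$K=2^B$. Pad every execution to exactly $R$ reads, and define the reader
arbitrarily after inconsistent responses. A transcript
\[
 \tau=(i_1,z_1,\ldots,i_R,z_R,o)
\]
lists the addresses, the responses, and the output sign. There are
$\Gamma=2(MQ)^R$ transcripts. Write $x\sim\tau$ if $x_{i_j}=z_j$ for
all $j$.

Composing the reader's measurement operations along $\tau$ gives an
operator $E_{q,\tau}\succeq0$ on $\mathbb C^K$. On record $x$, the
transcript has probability $\tr(E_{q,\tau}\rho_x)$ if $x\sim\tau$, and
zero otherwise. Supplying a fixed sequence of responses, regardless of the
addresses, defines a complete measurement. There are $Q^R$ such
sequences, so
\begin{equation}
 \sum_\tau E_{q,\tau}=Q^RI.\label{eq:complete}
\end{equation}

Define the following Hermitian matrices, which depend on $q$:
\[
 A_\tau=\sum_{x\sim\tau}\Bigl(\gamma\,o\,q(x)-\frac{\gamma^2}2\Bigr)\rho_x,
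 \qquad F=\sum_\tau e^{A_\tau}.
\]
For each record the transcript probabilities sum to one. The error
assumption therefore gives
\begin{equation}
 \E_q\sum_\tau\tr(E_{q,\tau}A_\tau)\ge2^N\gamma^2/2.\label{eq:gain}
\end{equation}
Operator monotonicity of the logarithm gives $A_\tau\preceq\ln F$.
By Equation~\eqref{eq:complete} and concavity,
\begin{equation}
 \sum_\tau\tr(E_{q,\tau}A_\tau)\le Q^R\tr\ln F
 \le Q^RK\ln\frac{\tr F}K .\label{eq:soft}
\end{equation}

For fixed Hermitian matrices $C_0$ and $C_x$ and independent uniform signs
$q(x)$, Lemmas~3.4 and~4.3 of Tropp~\cite{tropp} give
\[
 \E\tr\exp\Bigl(C_0+\sum_xq(x)C_x\Bigr)
 \le\tr\exp\Bigl(C_0+\frac12\sum_xC_x^2\Bigr).
\]
Since $\rho_x^2\preceq\rho_x$, this implies $\E\tr e^{A_\tau}\le K$, and
hence $\E\tr F\le\Gamma K$. Apply Jensen's inequality to
Equation~\eqref{eq:soft} and compare with Equation~\eqref{eq:gain}:
\[
 2^N\gamma^2/2\le Q^RK\ln\Gamma
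 \le2^{wR+B}\bigl(1+R(w+\log_2M)\bigr).
\]
Taking logarithms proves Proposition~\ref{prop:classical}.\qed

\end{document}
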